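# THE PRICE OF DECOUPLING COMPRESSION FROM OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In lossy compression with distribution shift, a source must be carried to a prescribed target distribution under a rate constraint. For squared error, Liu, Zhang, Chen and Khisti bounded the optimal distortion from above by a fully decoupled design, which quantizes each distribution optimally and transports between the results. Their lower bound can be smaller by an unbounded factor. We prove that the decoupled design is always within a factor $C_\star=5.1563\ldots$ of optimal, where $C_\star$ is the largest root of $C^3-5C^2-C+1$, and that this constant is sharp. We then give a better decoupled design, which penalizes the bias of each quantizer as well as its error. It achieves the factor $3$ in the asymptotic setting at no cost in rate, and $3+O(2^{-b})$ in the one-shot setting with $b$ extra bits. No encoder chosen without knowledge of the target can guarantee less than $3$ on these budgets, even with unlimited common randomness.

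## 1 INTRODUCTION

A compressed signal is often restored or translated when it is decoded, so that the output follows a different distribution from the input. Liu et al. (2022) modelled this as optimal transport through an entropy bottleneck. Their main theorem splits the optimal squared error into a quantization term for the source, a quantization term for the target, and a transport term between the two quantizers.

The two quantizers in this decomposition must still be optimized jointly, which is impossible if the data are stored before the target is chosen. Liu et al. therefore also considered using the rate-distortion optimal quantizer on each side. They showed that this loses nothing for equal distributions, for certain binary pairs and, asymptotically, for scalar Gaussians. Their experiments suggested that it loses little in practice. Their theorem does not bound the ratio to the optimum in general, nor does it say whether these are the right quantizers to use.

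We address both questions for arbitrary square-integrable distributions, with constants independent of the dimension and the rate:

- We prove a lower bound on the optimal distortion that matches the decoupled upper bound within the factor $C_\star=5.1563\ldots$. This factor is exact in both the one-shot and the asymptotic setting. Giving the rate-distortion optimal quantizers a fixed number of extra bits does not reduce it (Theorem 1).
- We show that bias-penalized quantizers reduce the factor to $3$ in the asymptotic setting, and nearly to $3$ in the one-shot setting with a few extra bits (Theorem 2). A converse shows that $3$ is optimal over all decoupled designs (Theorem 3).
- We show that with $K$ times the rate, the best factor is $1+\Theta(K^{-1/2})$ (Theorem 4).

## 2 THEORETICAL FORMULATION

Throughout, $p_X$ and $p_Y$ are distributions on $\mathbb R^n$ with finite second moments, $0\le R<\infty$, and logarithms are to base 2. All proofs are in Appendix A.

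### 2.1 DECOUPLED DESIGNS AND THEIR PENALTIES

**Definition 1** (Rate-Constrained Transport). Following Liu et al. (2022), let

$$D_{\rm ncr}(p_X,p_Y,R)\triangleq\inf\ \mathbb E\|X-Y\|^2\quad\text{s.t.}\quad H(Z)\le R,\tag{1}$$

where the infimum is over Markov chains $X\leftrightarrow Z\leftrightarrow Y$ with $X\sim p_X$ and $Y\sim p_Y$. This is the *one-shot* setting without common randomness. In the *asymptotic* setting, $D^{(\infty)}_{\rm ncr}$ is defined with the constraint $\max\{I(X;Z),I(Y;Z)\}\le R$ instead, and $D^{(\infty)}_{\rm cr}$ with the constraint $I(X;Y)\le R$.

The last two quantities are the single-letter formulas for block coding without and with common randomness (Saldi et al., 2015a;b). Data processing gives $D^{(\infty)}_{\rm cr}\le D^{(\infty)}_{\rm ncr}\le D_{\rm ncr}$.

**Definition 2** (Representation). A *representation* of $X$ is a jointly distributed $\hat X$ with $\mathbb E[X|\hat X]=\hat X$. Its rate is $H(\hat X)$ in the one-shot setting and $I(X;\hat X)$ in the asymptotic setting. Its error and bias are

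$$\operatorname{err}(\hat X)\triangleq\mathbb E\|X-\hat X\|^2,\qquad m_{\hat X}(x)\triangleq\mathbb E[\hat X-X\mid X=x].$$

Norms and inner products of biases are taken in $L^2(p_X)$. For representations $\hat X$ of $X$ and $\hat Y$ of $Y$, put

$$\Delta(\hat X,\hat Y)\triangleq\operatorname{err}(\hat X)+\operatorname{err}(\hat Y)+W_2^2(p_{\hat X},p_{\hat Y}),\tag{2}$$

where $W_2$ is the quadratic Wasserstein distance.

The quantity (2) is the distortion of the system $X\to\hat X\to\hat Y\to Y$ whose middle step is an optimal transport plan. Let $\hat X^*$ be a representation of least error $D_{\rm mse}(p_X,R)$ among those of rate at most $R$, and define $\hat Y^*$ likewise. Theorem 1 of Liu et al. (2022) states that $D_{\rm ncr}$ is the infimum of (2) over pairs of rate at most $R$, and that

$$\underline D_{\rm ncr}\triangleq\operatorname{err}(\hat X^*)+\operatorname{err}(\hat Y^*)\ \le\ D_{\rm ncr}\ \le\ \Delta(\hat X^*,\hat Y^*)\triangleq\overline D_{\rm ncr}.\tag{3}$$

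Their Theorem 6 is the asymptotic counterpart. The lower bound in (3) vanishes whenever both distributions have entropy at most $R$, however far apart they are.

**Definition 3** (Penalty). A *decoupled rule* assigns a representation to each distribution and each $R$, without reference to the other distribution. Its *penalty* is the least $C$ such that $\Delta(\hat X,\hat Y)\le C\,D_{\rm ncr}(p_X,p_Y,R)$ for all $n,p_X,p_Y,R$. In the asymptotic setting the benchmark is $D^{(\infty)}_{\rm ncr}(p_X,p_Y,R)$. The benchmark stays at rate $R$ even when the rule is given a larger budget.

The triangle inequality for $W_2$ shows that the rule in (3) has penalty at most $4+2\sqrt2\approx6.83$. Our first result gives the exact value.

**Theorem 1.** *Let $C_\star=5.1563\ldots$ be the largest root of $C^3-5C^2-C+1$. For every choice of the minimizers $\hat X^*,\hat Y^*$,*

$$\frac{1}{C_\star}\,\overline D_{\rm ncr}(p_X,p_Y,R)\le D_{\rm ncr}(p_X,p_Y,R)\le\overline D_{\rm ncr}(p_X,p_Y,R).\tag{4}$$

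*Conversely, for every $C<C_\star$ and $b\ge0$ there are finitely supported $p_X,p_Y$ and a rate $R$ such that, for every choice of minimizers,*

$$\overline D_{\rm ncr}(p_X,p_Y,R+b)>C\,D_{\rm ncr}(p_X,p_Y,R).\tag{5}$$

*Both statements also hold in the asymptotic setting.*

The loss arises because an optimal quantizer may move source points systematically away from the target. The bias measures this systematic movement, which suggests including it in the design objective.

**Theorem 2.** *The minimizers below exist, and any choice of them has the stated properties.*

*(a) Let $k\ge1$ be an integer. Among uniform mixtures of $k$ representations of $X$, each of entropy at most $R$, let $\hat X^\circ$ minimize*

$$\operatorname{err}(\hat X)+\frac{k}{2k+1}\|m_{\hat X}\|^2.\tag{6}$$

*Define $\hat Y^\circ$ in the same way from $p_Y$. Then both have entropy at most $R+\log k$, and*

$$\Delta(\hat X^\circ,\hat Y^\circ)\le\Big(3+\frac2k+\frac1{2k^2}\Big)D_{\rm ncr}(p_X,p_Y,R).\tag{7}$$

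*(b) Among representations with $I(X;\hat X)\le R$, let $\hat X^\circ$ minimize $\operatorname{err}(\hat X)+\frac12\|m_{\hat X}\|^2$, and define $\hat Y^\circ$ likewise. Then*

$$\tfrac13\,\Delta(\hat X^\circ,\hat Y^\circ)\le D^{(\infty)}_{\rm ncr}(p_X,p_Y,R)\le\Delta(\hat X^\circ,\hat Y^\circ).\tag{8}$$

*(c) Fix $\hat X^\circ$ as in (b). For every $p_Y$, the infimum of $\mathbb E\|X-Y\|^2$ over decoders $p_{Y|\hat X^\circ}$ with $Y\sim p_Y$ and $I(Y;\hat X^\circ)\le R$ is at most $3D^{(\infty)}_{\rm cr}(p_X,p_Y,R)$.*

In (a), the encoder privately picks one of the $k$ representations, so no common randomness is needed. Part (c) says that a single encoder without common randomness competes, for all targets at once, with systems that know the target and share unlimited randomness.

For the converse we allow the decoder to be fully optimized. Given an encoder $p_{Z|X}$, let $D_{\rm enc}(Z,p_Y)$ be the infimum of $\mathbb E\|X-Y\|^2$ over all decoders $p_{Y|Z}$ with output law $p_Y$. Then $\Delta(\hat X,\hat Y)\ge D_{\rm enc}(\hat X,p_Y)$.

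**Theorem 3.** *Let $\epsilon>0$.*

*(a) For all $K\ge1$, $b\ge0$ and $\tau\in(0,1)$, there are $p_X$ and $R$ such that every encoder with $I(X;Z)\le KR+b$ has a target $p_Y\ne p_X$ with*

$$D_{\rm enc}(Z,p_Y)\ge\Big(\frac{1-K\tau^3}{1-\tau}-\epsilon\Big)D_{\rm ncr}(p_X,p_Y,R).\tag{9}$$

*(b) There are a scalar source $p_X$ and a rate $R$ such that every encoder with $H(Z)\le R$ has a target $p_Y\neq p_X$ with $D_{\rm enc}(Z,p_Y)\ge(5-\epsilon)D_{\rm ncr}(p_X,p_Y,R)$.*

For $K=1$ the fraction in (9) is $1+\tau+\tau^2$, which tends to $3$ as $\tau\to1$. Hence the constant $3$ cannot be lowered in any part of Theorem 2, by any rule. This covers encoders with common randomness $U$, because $I(X;Z,U)\le H(Z|U)$. Part (b) shows that some extra rate is necessary for Theorem 2(a).

A constant-factor increase in rate does bring the penalty close to one.

**Theorem 4.** *For an integer $K\ge1$, the infimum of the penalty over decoupled rules of entropy at most $KR$ lies between*

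$$1+\frac{2}{3\sqrt{3K}}\qquad\text{and}\qquad1+\sqrt{\frac8K}+\frac3K.$$

### 2.2 NUMERICAL EXAMPLES

Table 1 evaluates Theorems 1–3. With one extra bit, the bias-penalized rule already has a smaller penalty than the rate-distortion optimal rule has with any fixed number of extra bits.

Table 1: Penalties relative to the jointly optimized system of rate $R$.

| Budget per representation | Rate-distortion optimal rule | Best decoupled rule |
|---|---|---|
| Entropy $R$ | $5.156\ldots$ | between $5$ and $5.157$ |
| Entropy $R+1$ | $5.156\ldots$ | between $3$ and $4.125$ |
| Entropy $R+3$ | $5.156\ldots$ | between $3$ and $3.258$ |
| Entropy $R+b$, $b\to\infty$ | $5.156\ldots$ | tends to $3$ |
| Mutual information $R$ | $5.156\ldots$ | exactly $3$ |

The new rule loses nothing for scalar Gaussians. If $X\sim\mathcal N(\mu,\sigma^2)$, every representation satisfies $\mathbb E[m_{\hat X}(X)(X-\mu)]=-\operatorname{err}(\hat X)$, so $\|m_{\hat X}\|\ge\operatorname{err}(\hat X)/\sigma$. The Gaussian test channel attains equality and has least error. It therefore minimizes the objective of Theorem 2(b). Liu et al. (2022, Theorem 8) showed that this channel is exactly optimal for a Gaussian target.

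## 3 RELATED WORKS

The closest result is (3), due to Liu et al. (2022). It extends the doubling of distortion for $p_X=p_Y$ found by Yan et al. (2021). In the scalar asymptotic setting, Xie et al. (2024) allow limited common randomness and strengthen the lower bound by the transport cost between Gaussian fits to $\hat X^*$ and $\hat Y^*$. That bound can still vanish when the optimum is positive, for example for distinct distributions of entropy at most $R$ with equal means and variances. Chen et al. (2025) solve the case of Gaussian vectors with commuting covariances. Zhang et al. (2021) and Wang et al. (2026) study encoders that serve every level of a perception constraint, whereas our encoders must serve every target distribution.

Constant factors are also known for related problems with a cardinality constraint. Schmidt et al. (2026) obtain $2+\sqrt2$ for low-rank transport with squared error, by first computing the optimal map between the two marginals. Clustering first and imposing constraints afterwards is a standard approach to fair $k$-means (Bera et al., 2019). For that problem and for sparse barycenters, Song et al. (2024) give a $(5+\epsilon)$-approximation and Cheng et al. (2026) a $(3+\epsilon)$-approximation. These algorithms receive all the distributions as input. Our constants measure the cost of not knowing the other distribution.

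Several older ideas inform the proofs. Averaging $k$ quantizers to control a Hilbert-space mean follows Maurey's empirical method (Pisier, 1981). The factor $3$ was suggested by the three-step case of the Markov type inequality (Ball, 1992), and it has an analogue in the analysis of maximal lotteries in metric voting (Charikar et al., 2024). The upper bound in Theorem 4 is an energy-increment argument in the style of Frieze & Kannan (1999).

## 4 CONCLUSION AND FUTURE WORK

Decoupling with rate-distortion optimal quantizers costs exactly $C_\star$ in the worst case. The best decoupled rule costs exactly $3$ in the asymptotic setting, and approaches $3$ in the one-shot setting as extra bits are allowed. We have not determined the best one-shot penalty for a given finite number of extra bits; with none, it lies in $[5,C_\star]$. The leading constant in Theorem 4 is also open. Our examples for $C_\star$ and $3$ have growing dimension, although Theorem 3(b) shows that the constant in (4) is at least $5$ already on the line.

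# A THEORETICAL RESULTS

## A.1 PROOFS OF THE UPPER BOUNDS

All minimizers used below exist by Lemma 1 in Appendix A.5. We first compare an arbitrary pair of representations with an arbitrary system.

Let $X\leftrightarrow Z\leftrightarrow Y$ have distortion $D$. Put $\bar X=\mathbb E[X|Z]$ and $\bar Y=\mathbb E[Y|Z]$, and write

$$\alpha_X^2=\operatorname{err}(\bar X),\qquad\alpha_Y^2=\operatorname{err}(\bar Y),\qquad\gamma^2=\mathbb E\|\bar X-\bar Y\|^2.$$

As in Liu et al. (2022), conditional independence gives

$$D=\alpha_X^2+\alpha_Y^2+\gamma^2.\tag{10}$$

If the system is feasible for $D_{\rm ncr}$ or $D_{\rm ncr}^{(\infty)}$, then $\bar X$ and $\bar Y$ are representations of rate at most $R$ in the corresponding setting.

Given representations $\hat X,\hat Y$, extend the chain to $\hat X\leftrightarrow X\leftrightarrow Z\leftrightarrow Y\leftrightarrow\hat Y$. Define

$$a_X^2=\operatorname{err}(\hat X),\qquad U_X=\mathbb E[m_{\hat X}(X)|Z],\qquad u_X^2=\mathbb E\|U_X\|^2,\qquad w_X^2=\mathbb E\|m_{\hat X}(X)-U_X\|^2,$$

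$$\rho_X=\mathbb E\langle m_{\hat X}(X),X-\bar X\rangle=-\langle m_{\hat X},m_{\bar X}\rangle,$$

and define the same quantities for $Y$. Jensen's inequality and the orthogonality of $X-\bar X$ to $U_X$ give

$$u_X^2+w_X^2=\|m_{\hat X}\|^2\le a_X^2,\qquad\rho_X\le\alpha_Xw_X.\tag{11}$$

Now expand $\hat X-\hat Y=(X-Y)+(\hat X-X)-(\hat Y-Y)$. By the Markov property,

$$\mathbb E\langle\hat X-X,X-Y\rangle=\rho_X+\mathbb E\langle U_X,\bar X-\bar Y\rangle\le\rho_X+\gamma u_X,$$

and symmetrically for $Y$. Also $\mathbb E\langle\hat X-X,\hat Y-Y\rangle=\mathbb E\langle U_X,U_Y\rangle\ge-u_Xu_Y$. Therefore

$$\begin{aligned}\Delta(\hat X,\hat Y)&\le a_X^2+a_Y^2+\mathbb E\|\hat X-\hat Y\|^2\\&\le D+2(a_X^2+\rho_X)+2(a_Y^2+\rho_Y)+2\gamma(u_X+u_Y)+2u_Xu_Y.\end{aligned}\tag{12}$$

*Proof of (4).* The right inequality is (3). For the left, set $c_0=(C_\star-1)/(C_\star+1)$. The cubic equation for $C_\star$ is equivalent to

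$$C_\star=3+c_0+1/c_0.\tag{13}$$

Take $\hat X=\hat X^*$, $\hat Y=\hat Y^*$ and a feasible system, in either setting. Then $a_X\le\alpha_X$ and $a_Y\le\alpha_Y$. Since $1+2/(C_\star-1)=1/c_0$,

$$2\gamma(u_X+u_Y)+2u_Xu_Y\le(C_\star-1)\gamma^2+\frac{(u_X+u_Y)^2}{C_\star-1}+u_X^2+u_Y^2\le(C_\star-1)\gamma^2+\frac{u_X^2+u_Y^2}{c_0}.$$

By (11) and (13),

$$2a_X^2+2\rho_X+\frac{u_X^2}{c_0}\le2\alpha_X^2+c_0\alpha_X^2+\frac{w_X^2+u_X^2}{c_0}\le(C_\star-1)\alpha_X^2,$$

and likewise for $Y$. Substituting in (12) and using (10) gives $\Delta(\hat X^*,\hat Y^*)\le C_\star D$. Take the infimum over feasible systems. $\square$

*Proof of Theorem 2.* Take $\hat X=\hat X^\circ$, $\hat Y=\hat Y^\circ$ and a feasible system. We will show that

$$a_X^2+\rho_X+u_X^2\le\kappa\,\alpha_X^2,\tag{14}$$

with $\kappa=(1+\frac1{2k})^2$ in (a) and $\kappa=1$ in (b). The same bound then holds for $Y$. Since $2u_X^2+2u_Y^2-2u_Xu_Y\ge\frac12(u_X+u_Y)^2$, it follows from (12) that

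$$\begin{aligned}\Delta(\hat X^\circ,\hat Y^\circ)&\le D+2\kappa(\alpha_X^2+\alpha_Y^2)+2\gamma(u_X+u_Y)-\tfrac12(u_X+u_Y)^2\\&\le D+2\kappa(\alpha_X^2+\alpha_Y^2)+2\gamma^2\le(1+2\kappa)D.\end{aligned}$$

This gives (7) and the left inequality in (8). The right inequality in (8) holds because the system $X\to\hat X^\circ\to\hat Y^\circ\to Y$ is feasible with $Z=\hat X^\circ$.

It remains to prove (14). A mixture of representations, meaning a mixture of their joint laws with $X$, is again a representation. Error and bias are affine under mixing. Write $m=m_{\hat X^\circ}$ and $m'=m_{\bar X}$.

(a) Conditioning on the mixture index gives $H(\hat X^\circ)\le R+\log k$. Let the components have errors $a_i^2$ and biases $m_i$. The objective (6), multiplied by $k(2k+1)$, is

$$(2k+1)\sum_ia_i^2+\Big\|\sum_im_i\Big\|^2.$$

Replacing component $i$ by $\bar X$ cannot decrease it, so

$$(2k+1)a_i^2\le(2k+1)\alpha_X^2+2k\langle m,m'-m_i\rangle+\|m'-m_i\|^2.$$

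Use $\|m'-m_i\|^2\le\alpha_X^2+a_i^2-2\langle m',m_i\rangle$ and average over $i$. The result is

$$k\big(a_X^2+\|m\|^2\big)+(k-1)\rho_X\le(k+1)\alpha_X^2.$$

By (11),

$$a_X^2+\rho_X+u_X^2\le\Big(1+\frac1k\Big)\alpha_X^2+\frac{\alpha_Xw_X}{k}-w_X^2\le\Big(1+\frac1k+\frac1{4k^2}\Big)\alpha_X^2,$$

which is (14).

(b) Mutual information is convex in the channel, so mixing $\hat X^\circ$ with $\bar X$ preserves the rate constraint. The derivative of the objective in this direction must be nonnegative:

$$\alpha_X^2-a_X^2+\langle m,m'-m\rangle\ge0.$$

Thus $a_X^2+\rho_X+\|m\|^2\le\alpha_X^2$, which implies (14). This step uses only $I(X;Z)\le R$.

(c) Take a coupling with $I(X;Y)\le R$ and distortion $D$, and set $Z=\hat Y=Y$. Then $a_Y=\alpha_Y=u_Y=\rho_Y=0$. By (12) and (14),

$$a_X^2+\mathbb E\|\hat X^\circ-Y\|^2\le D+2\alpha_X^2-2u_X^2+2\gamma u_X\le D+2\alpha_X^2+\gamma^2/2\le3D.$$

Use the conditional law $p_{Y|\hat X^\circ}$ from the chain $\hat X^\circ\leftrightarrow X\leftrightarrow Y$ as the decoder. Its output has law $p_Y$, and $I(Y;\hat X^\circ)\le I(X;\hat X^\circ)\le R$. Because $\mathbb E[X|\hat X^\circ]=\hat X^\circ$, its distortion is the left side of the display. Take the infimum over couplings. $\square$

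*Proof of Theorem 4.* For the lower bound, use $(1-K\tau^3)/(1-\tau)\ge1+\tau-K\tau^3$ at $\tau=1/\sqrt{3K}$ in Theorem 3(a), which is proved in Appendix A.3.

For the upper bound, let $d_j=D_{\rm mse}(p_X,jR)$. Some $j\in\{1,\dots,K\}$ has $d_j-d_{j+1}\le d_1/K$. Let $\hat X$ attain $d_j$, and choose $\hat Y$ from $p_Y$ in the same way.

Given a feasible system, put $\tilde X=\mathbb E[X|\hat X,Z]$ and $\tilde Y=\mathbb E[Y|\hat Y,Z]$ in the extended chain. As $H(\tilde X)\le(j+1)R$,

$$\delta_X^2\triangleq\mathbb E\|\tilde X-\hat X\|^2=\operatorname{err}(\hat X)-\operatorname{err}(\tilde X)\le d_j-d_{j+1}\le\alpha_X^2/K.$$

Define $\delta_Y$ similarly, so that $\delta_X^2+\delta_Y^2\le D/K$.

Given $(\hat X,Z,\hat Y)$, the variables $X$ and $Y$ are independent with means $\tilde X$ and $\tilde Y$. Hence $D=\operatorname{err}(\tilde X)+\operatorname{err}(\tilde Y)+\mathbb E\|\tilde X-\tilde Y\|^2$. The triangle inequality in $L^2$ now gives

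$$\Delta(\hat X,\hat Y)\le D+\delta_X^2+\delta_Y^2+2\sqrt D(\delta_X+\delta_Y)+(\delta_X+\delta_Y)^2\le\Big(1+\sqrt{8/K}+3/K\Big)D.\qquad\square$$

## A.2 HYPERCUBE CASE

*Proof of (5).* We build a source and a target that each have two nearly equally good quantizers. One pair is well aligned. The other pair has slightly smaller error but lies far apart.

**Construction.** Let $c_0=0.6751\ldots$ be as in (13), and put

$$s_0=\sqrt{1-c_0^2}\approx0.738,\qquad g=\frac{2s_0}{C_\star-1}\approx0.355.$$

Fix $\ell\in(0.9,1)$ and set $c=\ell c_0$, $s=\ell s_0$, $L=1+c$ and $T=2s+g$. Then

$$c^2+s^2=\ell^2,\qquad\tfrac12<c<s<1<s+g.$$

Let $M$ be a power of two, and index the coordinates of $\{0,1\}^M$ by the additive group $\mathbb F_2^{\log M}$. For $z\in\{0,1\}^M$, let $z^i$ be $z$ with bit $i$ flipped, and let $\partial_iz=z^i-z$, a unit vector in $\mathbb R^M$. Let $\chi(z)=\sum_{i:z_i=1}i$ be the Hamming syndrome, so that $\chi(z^i)=\chi(z)+i$.

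Draw $z,z',r$ uniformly from the vectors of even weight and $i,i'$ uniformly from the indices, all independently. Put $j=\chi(z)+\chi(z')$, and define in $\mathbb R^{3M}$

$$X=(Lz+\partial_iz,\ \ Lz',\ \ Tr+s\,\partial_jr),\qquad Y=(Lz,\ \ Lz'+\partial_{i'}z',\ \ Tr+(s+g)\,\partial_jr).$$

The variables $X,Y$ are independent given $Z=(z,z',r)$. With $R=H(Z)=3(M-1)$, we get

$$D^{(\infty)}_{\rm ncr}(p_X,p_Y,R)\le D_{\rm ncr}(p_X,p_Y,R)\le2+g^2.\tag{15}$$

The vertices of the box $[0,L]^{2M}\times[0,T]^M$ nearest to $X$ and to $Y$ are

$$V=(Lz^i,Lz',Tr),\qquad V'=(Lz,L(z')^{i'},Tr^j).$$

Each takes at most $2^R$ values, and $\|X-V\|^2=\|Y-V'\|^2=\ell^2$. Their blocks have parities (odd, even, even) and (even, odd, odd), respectively. So the supports of $V$ and $V'$ are at squared distance at least $2L^2+T^2$.

In either setting, a rate-distortion optimal $\hat X$ at rate $R+b$ satisfies

$$I(X;\hat X)\le R+b,\qquad\mathbb E\|X-\hat X\|^2\le\ell^2.\tag{16}$$

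We claim that, as $M\to\infty$ and uniformly over all $\hat X$ satisfying (16),

$$\|\hat X-V\|\to0\ \text{ in probability},\qquad\mathbb E\|X-\hat X\|^2\to\ell^2.\tag{17}$$

**Distortion estimate.** Fix $\epsilon\in(0,1/4)$ and let $\theta=(1-2\epsilon)^2$. Round each coordinate of $\hat X$ to the nearest endpoint of its interval, $[0,L]$ or $[0,T]$. Call the coordinate *irregular* if rounding moves it by more than $\epsilon$, and *regular* otherwise. All but two coordinates of $X$ are endpoints. Hence there are at most $2+\|X-\hat X\|^2/\epsilon^2$ irregular coordinates.

Consider a regular coordinate at which $X$ differs from the rounded value. Call it *long* if the gap is at least $1$, and *short* otherwise. Only two coordinates can be short: coordinate $i$ of the first block, with gap $c$, and coordinate $j$ of the third block, with gap $s$. At a short coordinate the rounded value agrees with $V$.

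Let $N$ be the number of long coordinates, and let $B$ be the event that there are two short ones. Every gap exceeds $1/2$, so the error at a long or short coordinate is at least $1-2\epsilon$ times its gap. Therefore

$$\theta\big(\mathbb EN+\ell^2\,\mathbb P(B)\big)\le\mathbb E\|X-\hat X\|^2\le\ell^2.\tag{18}$$

In particular $\mathbb EN\le4$.

**Entropy estimate.** Given $\hat X$, describe $X$ by the following prefix code. Each coordinate of $X$ has at most four possible values.

1. Give the value of $X$ at each irregular coordinate, using two bits each.
2. Give $N$ in unary, and then the position and value of each long coordinate, using $\log M+4$ bits each.
3. If $B$ occurs, give $i$, using $\log M$ bits.

To decode, fill in the rounded values at all coordinates not covered by steps 1 and 2. The resulting vector $X'$ equals $X$ except at the short coordinates, where it equals $V$. Rounding $X'$ therefore recovers $V$, and $V$ determines $i+j=\chi(z^i)+\chi(z')$.

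The event $B$ occurs exactly when $X'$ is a vertex, and then step 3 supplies $i$. Otherwise at least one of $i,j$ is visible as a coordinate of $X'$ that is not an endpoint. In both cases we recover $(V,i,j)$, and hence $X$. Thus

$$H(X|\hat X)\le\big(\mathbb EN+\mathbb P(B)\big)\log M+O_\epsilon(1).$$

On the other hand, $X$ determines $(z,z',r,i)$, so $H(X)=R+\log M$. By (16), $H(X|\hat X)\ge\log M-b$. It follows that $\mathbb EN+\mathbb P(B)\ge1-o(1)$. Combining this with (18) gives

$$\mathbb P(B)\ge\frac{1-\ell^2/\theta}{1-\ell^2}-o(1).\tag{19}$$

The fraction tends to $1$ as $\epsilon\to0$.

On $B$, the two short coordinates contribute at least $\theta\ell^2$ to $\|X-\hat X\|^2$ and at most $2\epsilon^2$ to $\|V-\hat X\|^2$. In all other coordinates $X$ and $V$ agree. Hence

$$\mathbb E\big[\mathbf 1_B\|\hat X-V\|^2\big]\le2\epsilon^2+\ell^2-\theta\ell^2\,\mathbb P(B).\tag{20}$$

Letting $M\to\infty$ and then $\epsilon\to0$ in (18)–(20) proves (17).

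**The ratio.** The same argument applies to $(Y,V')$, with the first two blocks exchanged and $r^j$ in place of $r$. So under any coupling of the two optimal representations, with probability $1-o(1)$ they lie within $o(1)$ of the supports of $V$ and $V'$. In either setting, the decoupled distortion at rate $R+b$ is therefore at least

$$2\ell^2+2L^2+T^2-o(1).$$

Finally let $\ell\to1$, so that $L\to1+c_0$ and $T\to C_\star g$. We have $C_\star(C_\star-1)g^2=2(1-c_0^2)(1+1/c_0)$. By (13),

$$2+2(1+c_0)^2+C_\star^2g^2=2(3+c_0+1/c_0)+C_\star g^2=C_\star(2+g^2).$$

Comparison with (15) proves (5) and completes the proof of Theorem 1. $\square$

## A.3 ERASURE CASE

*Proof of Theorem 3(a).* By continuity we may assume that $\tau^2$ is rational. Choose an integer $N\geq 1$ with $\tau^2N$ an integer. Let $A_1,\dots,A_N$ be independent and uniform on $\{1,\dots,M\}$. With $e_a$ denoting the standard basis vectors of $\mathbb R^M$, set

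$$X=(e_{A_1},\dots,e_{A_N}),\qquad R=\tau^2N\log M.$$

Each set $S\subset\{1,\dots,N\}$ of size $\tau^2N$ defines a target. Its blocks are $e_{A'_j}/\tau$ for $j\in S$, with the $A'_j$ independent and uniform, and are zero outside $S$. Under any coupling,

$$\mathbb E\|X-Y\|^2=2N-\frac2\tau\sum_{j\in S}\mathbb P(A'_j=A_j).$$

Sending $(A_j)_{j\in S}$ shows that $D_{\rm ncr}(p_X,p_Y,R)\le2N(1-\tau)$ for each of these targets.

Now suppose $I(X;Z)\le KR+b$, and let $\pi_j$ be the best probability of guessing $A_j$ from $Z$. Fano's inequality gives $\pi_j\log M\le I(A_j;Z)+1$. Independence gives $\sum_jI(A_j;Z)\le I(X;Z)$. Hence

$$\sum_{j=1}^N\pi_j\le K\tau^2N+\frac{b+N}{\log M}.$$

Let $S$ index the $\tau^2N$ smallest $\pi_j$. Their sum is at most a fraction $\tau^2$ of the total. For this target,

$$D_{\rm enc}(Z,p_Y)\ge2N(1-K\tau^3)-\frac{2\tau(b+N)}{\log M}.$$

Taking $M$ large proves (9). $\square$

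## A.4 TERNARY CASE

*Proof of Theorem 3(b).* Let $X$ take the values $-1,0,1$ with probabilities $q,p,q$, where $p=1-2q>0$ is small. Set $R=H_b(q)<1$, where $H_b$ is the binary entropy function.

Suppose $H(Z)\le R$, and let $z_0$ be a most likely value of $Z$, with probability $\pi$. From $H(Z)\ge\log(1/\pi)$ we get $\pi>1/2$. Then $H(Z)\ge H_b(\pi)$ gives $\pi\ge1-q$. By symmetry, assume that $\xi=\mathbb E[X|Z=z_0]\ge0$.

Choose the target on $\{-1,1\}$ with $\mathbb P(Y=1)=q$. Sending whether $X=1$ shows that $D_{\rm ncr}(p_X,p_Y,R)\le p$.

For any decoder applied to $Z$, we have $\mathbb P(Z=z_0,Y=-1)\ge\pi-q\ge p$. With $\bar X=\mathbb E[X|Z]$, it follows that

$$\mathbb E[XY]=2\,\mathbb E[\bar X\mathbf 1_{Y=1}]\le2\big(\mathbb E\bar X^+-\xi p\big)\le2(q-\xi p).$$

Thus $\mathbb E(X-Y)^2=2-p-2\,\mathbb E[XY]\ge p+4\xi p$. We also have

$$\mathbb E(X-Y)^2\ge\mathbb E(X-\bar X)^2\ge\pi(1-\xi^2)-p.$$

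So either the distortion exceeds $5p$, or $\xi\ge\xi^2\ge1-12p$. In both cases the distortion is at least $(5-48p)p$. Take $p\le\epsilon/48$. $\square$

## A.5 AUXILIARY RESULTS

**Lemma 1** (Existence of Minimizers). In either setting, every sequence of representations of $X$ with rate at most $R$ has a subsequence converging in joint law to a representation with rate at most $R$. Along this subsequence the errors converge, and the biases converge weakly in $L^2(p_X)$. Consequently $D_{\rm mse}(p_X,R)$ and the minima in Theorem 2 are attained.

*Proof.* Since $\|\hat X\|^2\le\mathbb E[\|X\|^2|\hat X]$, the squared norms of all representations are uniformly integrable. Hence a subsequence of the joint laws converges weakly, and expectations of continuous functions of at most quadratic growth converge along it.

Apply this to $\|x-\hat x\|^2$, to $\langle x-\hat x,\varphi(\hat x)\rangle$ and to $\langle\hat x-x,\varphi(x)\rangle$, with $\varphi$ bounded and continuous. The first gives convergence of the errors. The second shows that the limit is a representation. The third gives weak convergence of the biases, which are bounded in $L^2(p_X)$.

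Mutual information is weakly lower semicontinuous, and so is $H(\hat X)=I(\hat X;\hat X)$. Thus the rate constraint passes to the limit. For the last assertion, take a minimizing sequence, pass to a convergent subsequence in each of its finitely many components, and use weak lower semicontinuity of the $L^2$ norm. $\square$
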